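# The Longest-Gap Law: Training Time under Intermediate Supervision in Centralized and Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intermediate supervision attaches auxiliary heads to hidden layers, and the OmniISR framework recommends $O(\log D)$ of them at depth $D$. We ask which placements make a network trainable in polynomial time when every layer initially shrinks the signal by a factor $\epsilon<1$. The answer depends on the longest gap $g$ between consecutive heads. We prove (i) a lower bound of order $\epsilon^{1-g}$, up to polynomial factors, for nonlinear networks with bounded activations, and (ii) global convergence in $\mathrm{poly}(D)\,\epsilon^{-O(g)}$ rounds for linear networks with a general convex loss. Both bounds hold for centralized, federated and hybrid training. In the linear model, order $D/\log D$ heads are therefore necessary and sufficient. For gradient flow we also obtain (iii) the exact exponent $g-1$ for whitened least squares and (iv) the trained representation: under evenly spaced heads, hidden activations grow linearly with $D$ and trace a sine arch across the layers.

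## 1 Introduction

Models for edge devices are trained by centralized learning (CL), by federated learning (FL), or by a mixture of the two. OmniISR, due to Kou et al. [1], serves all three modes with one objective. At selected hidden layers it adds a supervised loss and a negative-entropy (NE) regularizer. Its authors recommend $O(\log D)$ such layers and study their number, spacing and position experimentally.

One purpose of these heads is to counter vanishing gradients. *Which placements make a network with a vanishing signal trainable in polynomial time?* An answer has to overcome three difficulties.

**First, stationarity does not measure learning.** The convergence bounds of [1] control the gradient norm. A deep contracting network has an exponentially small gradient before it has learned anything.

**Second, the standard argument for global convergence pays for the whole depth.** It bounds the smallest singular value of the product of all layers. Initially that value is $\epsilon^D$, however many heads there are.

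**Third, the heads interfere.** Later heads keep changing the layers on which earlier heads rely, so the gaps cannot be analyzed as separate networks. Bounding each layer by a constant is not enough, since their product could still be exponentially large.

We use three tools.

1. **Relay inequality.** A head can imitate its predecessor by inverting only the layers between them. Summing these comparisons costs $\epsilon^{-g}$ once, without compounding.
2. **Log-convexity of signals.** Balance identities bound every product of consecutive layers by a polynomial in $D$.
3. **A boundary value problem in depth.** The same identities determine the trained network through a discrete Liouville equation.

The main contributions are as follows.

- One long gap stalls training in every mode, for every sequence of minibatches (Theorem 1).
- Short gaps give global convergence for linear networks with a convex loss, unwhitened inputs and heterogeneous clients (Theorem 4). Efficient training is possible exactly when the *spacing* is $O(\log D)$ (Corollary 7).
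- For whitened least squares and $g\ge2$, gradient flow takes time $\epsilon^{1-g}$ up to factors polynomial in $D$ (Theorem 5).
- Evenly spaced heads inflate hidden activations by a factor of order $D$, with an explicit profile and constant (Theorem 6).

Section 2 reviews earlier work, Section 3 states the results, Section 4 applies them to placement, and Section 5 concludes. The appendices contain all proofs.

## 2 Related Works

### 2.1 Optimization of Deep Linear Networks

Saxe et al. [2] described the plateaus caused by small initialization. Shamir [3] proved that width-one networks can need time exponential in depth. Polynomial bounds are known under a deficiency margin [4], for wide networks [5], and for norm-preserving orthogonal initialization [6].

The closest result is that of Wu, Wang and Ma [7]. They treat least squares with identity hidden layers and a zero output layer, which is our initialization with one head and $\epsilon=1$. For $\epsilon<1$ their argument gives the rate $\epsilon^{2D}$. Rawal and DeWeese [8] show that a nonlinear network with $r\ge3$ small layers leaves its first plateau in time $\Theta(\epsilon^{-(r-2)})$, with constants depending on depth.

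All of these works supervise one output. We follow many interacting heads through every plateau and keep the dependence on depth polynomial.

### 2.2 Intermediate Supervision

Lee et al. [9] analyzed deep supervision under a local strong convexity assumption. Wang et al. [10] placed heads where gradients were observed to decay, and our results support that heuristic. Kim [11] studies the early growth of zero-initialized heads. Püttschneider et al. [12] describe near-optimal early-exit residual networks. To our knowledge, no earlier work gives matching bounds on training time in terms of placement, or the activation profile of Theorem 6.

### 2.3 Sources of the Techniques

Balance identities come from [13], [14], and their approximate preservation under discrete steps is used in [4], [7]. The relay inequality is related to Shamir's comparison of residual networks with linear predictors [15] and to the telescoping sum of Huang et al. [16]. The log-convexity step adapts a classical inequality for hyponormal operators [17]. The uniqueness step in Theorem 6 is the Kempf–Ness convexity argument, which Lindsey and Menon [18] applied to linear networks with one output head.

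## 3 Methodology

Table 1 lists the notation. For a matrix, $\|\cdot\|$ is the spectral norm. For the full parameter vector $\theta$, it is the Euclidean norm.

**Table 1. Key notation**

| Symbol | Description |
|---|---|
| $W_1,\dots,W_D$ | Hidden layers |
| $V_1,\dots,V_M$ | Heads, including the output head $V_M$ |
| $d_1<\dots<d_M=D$ | Supervised depths, with $d_0=0$ |
| $g_m=d_m-d_{m-1}$, $\;g=\max_m g_m$ | Gaps and the longest gap |
| $\epsilon\in(0,1)$ | Initial gain of a layer |
| $P_l=W_l\cdots W_1$, $\;P_0=I$ | Feature map of a linear network |
| $A_m=V_mP_{d_m}$ | Predictor of head $m$ |

### 3.1 The Supervised Objective

Let $z_0=x$ and $z_l=\phi(W_lz_{l-1})$, with $\phi$ applied entrywise. The loss on a sample $(x,y)$ is

$$
\underbrace{\sum_{m=1}^M\alpha_m\,\ell(V_mz_{d_m},y)}_{\text{supervision}}+\underbrace{\sum_{m=1}^M\lambda_m\,h(z_{d_m})}_{\text{NE regularization}}. \tag{1}
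$$

Here $h(z)$ is the negative entropy of $\mathrm{softmax}(z)$. The weights satisfy $0<\underline\alpha\le\alpha_m\le\alpha_M=1$ and $0\le\lambda_m\le1$.

The variational mutual-information loss of [1] is the cross-entropy of a linear adapter. Thus (1) includes the single-pixel, bias-free form of the OmniISR objective.

### 3.2 Three Working Modes

In round $t$, worker $i$ starts at $\theta_t$ and takes $E_i\in\{1,\dots,E\}$ gradient steps of size $\eta$. Each step uses a fresh random minibatch of that worker's data. The results $\theta_t^i$ are averaged:

$$
\theta_{t+1}=\sum_iq_i\theta_t^i,\qquad q_i\ge0,\quad\sum_iq_i=1. \tag{2}
$$

- **CL mode** has one worker taking one step.
- **FL mode** is federated averaging [19].
- **Hybrid mode** mixes a cloud gradient with the federated pseudo-gradient, as in [1]. This is (2) with the cloud as an extra one-step worker whose weight is the mixing weight.

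Let $f_i(A)$ be the mean of $\ell(Ax,y)$ on worker $i$. For linear networks, define

$$
f=\frac{\sum_iq_iE_if_i}{\sum_iq_iE_i},\qquad L(\theta)=\sum_m\alpha_mf(A_m),\qquad \Delta(\theta)=\sum_m\alpha_m\big(f(A_m)-f^*\big),
$$

where $f^*=\inf f$. In particular, $\Delta$ bounds the excess risk of the output.

### 3.3 Theoretical Guarantees

#### 3.3.1 Common Assumptions

**Assumption 1 (Data and loss).** The datasets are finite and $\|x\|\le1$. Each $\ell(\cdot,y)$ is convex and $C^2$, with $\|\nabla^2\ell\|\le1$ and $\|\nabla\ell(0,y)\|\le2$.

**Assumption 2 (Linear model).** The activation is the identity, $W_l\in\mathbb R^{n\times n}$ and $V_m\in\mathbb R^{K\times n}$. Initially $V_m=0$ and $W_l=\epsilon O_l$ with $O_l$ orthogonal. The $q_i$ and $E_i$ are fixed. The risk $f$ has bounded sublevel sets, and $f(0)>f^*$.

Least squares has bounded sublevel sets when the inputs span $\mathbb R^n$. For cross-entropy the logits stay in the sum-zero subspace, and we work there. The condition then holds whenever logistic regression has a unique minimizer, for example with spanning inputs and smoothed labels.

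Throughout, $A^*$ is a minimizer of $f$. The symbol $\mathsf P$ denotes a quantity $CD^c$, where $c$ is absolute and $C$ depends only on $f,n,K,E,\underline\alpha$. Its value may change between occurrences. **It never depends on $\epsilon$ or on the placement.**

#### 3.3.2 A Long Gap Stalls Every Mode

**Theorem 1 (Lower bound).** *Suppose Assumption 1 holds, $\phi$ is 1-Lipschitz with $\phi(0)=0$, and all matrices start with norm at most $\epsilon$. Widths are arbitrary. Choose $m$ with $g_m=g$. Suppose that $\|z_{d_{m-1}}\|\le Z$, where $Z\ge1$, for all training inputs at all local and global iterates up to round $t$. If*

$$
\eta Et\le\frac{(1-\epsilon)\,\epsilon^{1-g}}{11\,gMZ^2},
$$

*then $\|V_Mz_D\|\le eZ\epsilon^g$ at round $t$ for every training input. This holds for all minibatches and all adaptive choices of the $q_i$. It also holds for gradient flow, with time in place of $\eta Et$.*

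For tanh networks of width $n$, the hypothesis holds automatically with $Z=\sqrt n$. Because the bound is pathwise, the extra sampling noise of hybrid training cannot circumvent it.

#### 3.3.3 Short Gaps Suffice in Every Mode

Assumptions 1 and 2 are in force from here on. Put $U_l=V_m$ if $l=d_m$, and $U_l=0$ otherwise. With the constant $W_{D+1}=\epsilon I$, define the imbalances

$$
\mu_l=W_lW_l^\top-W_{l+1}^\top W_{l+1}-U_l^\top U_l,\qquad 1\le l\le D.
$$

They vanish initially and are conserved by the gradient flow of $L$. Let $\Delta_0=\Delta(\theta_0)$ and

$$
\mathcal G=\Big\{\theta:\ \sum_l\|\mu_l\|\le\frac{\epsilon^2}{2D},\quad \Delta(\theta)\le\Delta_0+1\Big\}.
$$

**Lemma 2 (Signal bounds).** *There is $B\le\mathsf P$ such that, on $\mathcal G$, every head and every product $W_j\cdots W_i$ has norm at most $B$. Each gap product $J_m=W_{d_m}\cdots W_{d_{m-1}+1}$ is invertible, with $\|J_m^{-1}\|\le\sqrt2\,\epsilon^{-g}$.*

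**Lemma 3 (Relay inequality).** *On $\mathcal G$, we have $\Delta\le\Gamma\|\nabla L\|$ with $\Gamma=\mathsf P\,\epsilon^{-g}$.*

The deep heads may receive almost no signal, but some head receives a useful gradient as long as the excess risk is large.

**Theorem 4 (Global convergence).** *Let $\delta,\zeta\in(0,1)$. There are*

$$
\tau=\frac{\mathsf P\,\epsilon^{-2g}}{\delta^2},\qquad \eta_0=\frac{\epsilon^{2g+2}\,\delta^4}{\mathsf P\log(4/\zeta)}
$$

*with the following property in each of the three modes. If $0<\eta\le\eta_0$ and $\max_m\lambda_m\le\eta_0$, then with probability at least $1-\zeta$,*

$$
\Delta(\theta_T)\le\delta\quad\text{at}\quad T=\lceil\tau/\eta\rceil,
$$

*and all activations up to round $T$ have norm at most $\mathsf P$.*

All layers and heads are trained simultaneously with one step size. No similarity between the clients' datasets is assumed.

#### 3.3.4 The Exponent

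Consider the flow $\dot\theta=-\nabla L$. For $0<\delta\le\min\{1,(f(0)-f^*)/2\}$, let $T_\delta$ be the first time at which $f(A_M)-f^*\le\delta$.

**Theorem 5 (Training time of gradient flow).**

*(a) In general,*
$$
\frac{(1-\epsilon)\,\epsilon^{1-g}}{\mathsf P}\le T_\delta\le\frac{\mathsf P\,\epsilon^{-2g}}{\delta}.
$$

*(b) If $f$ is real analytic, then $T_\delta\le C_L\,\epsilon^{-g}/\delta$. The constant depends on the objective $L$, including its depth, but not on $\epsilon$ or $\delta$.*

*(c) For whitened least squares, $f(A)=f^*+\frac{\sigma^2}{2}\|A-A^*\|_F^2$,*
$$
T_\delta\le\mathsf P\Big(\epsilon^{1-g}+\log\frac1{\epsilon\delta}\Big).
$$

Part (c) matches the exponent of the lower bound. Part (b) places the exponent for cross-entropy, at fixed depth, between $g-1$ and $g$.

#### 3.3.5 The Trained Representation

**Theorem 6 (Sine law).** *Suppose $A^*$ is the unique minimizer of $f$. Under gradient flow, each $P_l^\top P_l$ converges to a limit that depends only on $A^*$, $\epsilon$ and the placement. If $d_m=mg$, with $g$ and $\epsilon$ fixed, then as $D=Mg\to\infty$,*

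$$
\lim_{t\to\infty}\|z_{d_m}\|=\frac{D}{\pi\sqrt{2g}}\left(\|A^*x\|\,\sin\frac{\pi d_m}{D}+o(1)\right),
$$

*uniformly in $m$ and in $\|x\|\le1$. With the output head alone, every limiting activation instead satisfies $\|z_l\|^2\le\max\{1,\|A^*\|^2/(1-\epsilon^2)\}$ at all depths.*

Kou et al. motivate their regularizer by the concern that supervision makes hidden features overconfident. Theorem 6 identifies a mechanism that can do this. The limiting predictor stays the same, while the input to the channel softmax in the middle layers grows linearly with depth. Lowering the weights $\alpha_m$ does not help, since the limit is independent of them.

### 3.4 Complexity Analysis

Fix $\epsilon$, a mode, and $0<\delta<\min\{1,f(0)-f^*\}$. Consider one placement for each depth. Call this sequence *efficient* if some step sizes $\eta\le1$ and NE weights achieve the following with probability at least $1/2$: the output reaches excess risk $\delta$ in $D^{O(1)}$ rounds, and all activations until then are bounded by $D^{O(1)}$.

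**Corollary 7 (Number of heads).** *In each mode, a sequence of placements is efficient if and only if $g=O(\log D)$. Efficient placements with $M$ heads exist if and only if $M=\Omega(D/\log D)$.*

## 4 Analytical Ablation Studies

We report no numerical experiments. The theorems address the three ablations of [1] within our model.

### 4.1 Impact of the Number of Points

For whitened least squares with fixed $\epsilon$ and $\delta$, Theorem 5 gives

$$
\log T_\delta=g\log(1/\epsilon)+O(\log D).
$$

Table 2 follows. Logarithmically many heads leave the training time nearly exponential.

**Table 2. Gradient-flow training time for whitened least squares**

| Placement | Longest gap | Time |
|---|---|---|
| Output only | $D$ | $e^{\Theta(D)}$ |
| All intermediate heads in the first half | at least $D/2$ | $e^{\Theta(D)}$ |
| $\Theta(\log D)$ evenly spaced heads | $\Theta(D/\log D)$ | $e^{\Theta(D/\log D)}$ |
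| $\Theta(D/\log D)$ evenly spaced heads | $\Theta(\log D)$ | $D^{O(1)}$ |

### 4.2 Impact of the Distance between Points

Even spacing minimizes $g$ for a given number of heads. Very dense spacing has a cost. By Theorem 6, the Hessian block of a middle head in whitened least squares has an eigenvalue of order $D^2/g$ at the limit. This restricts the stable step size.

### 4.3 Impact of Position

In the setting of Table 2, reordering the gaps changes the time by at most a polynomial factor. The experiments in [1] favor early heads, and the mechanism studied here does not explain that preference. Those experiments use Adam and architectures with residual connections and normalization, none of which our theorems cover.

## 5 Conclusion

1. The longest unsupervised gap controls the exponential part of the training time of a contracting linear network, in all three modes.
2. Efficient training requires order $D/\log D$ heads, and that many suffice.
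3. Evenly spaced heads inflate the hidden representation according to a sine law.

The upper bounds assume a linear network, scaled orthogonal initialization, a common loss at all heads, and small or zero NE weights. Three extensions remain open: (i) a matching upper bound for nonlinear networks, (ii) NE weights independent of depth, and (iii) the exact exponent for general convex losses.

## Appendix A: Proof of Theorem 1

Call $W_l$ for $l>d_{m-1}$, and $V_j$ for $j\ge m$, the *upper matrices*. Put $r=\epsilon(1+(1-\epsilon)/g)$. Then $r\le1$ and $r^g\le e\epsilon^g$.

Suppose all upper matrices have norm at most $r$. Only the terms $j\ge m$ of (1) depend on them. We bound the gradient of each such term with respect to one upper matrix, using $|\phi'|\le1$ in backpropagation.

The logits of head $j$ have norm at most $Z$, so $\|\nabla\ell\|\le2+Z\le3Z$. They are computed from $z_{d_{m-1}}$ through at least $g+1$ upper matrices. The supervised term therefore contributes at most $3Z^2r^g$.

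With $p=\mathrm{softmax}(z)$, we have $\nabla h(z)=(\mathrm{diag}\,p-pp^\top)z$. Hence $\|\nabla h(z_{d_j})\|\le\|z_{d_j}\|\le Zr^g$, and the NE term contributes at most $Z^2r^g$.

The total is at most $4MZ^2r^g\le11MZ^2\epsilon^g$. A local step raises the norm of an upper matrix by at most $\eta$ times this quantity, and averaging does not increase the largest norm. By induction, all upper matrices have norm at most $r$ as long as

$$
11MZ^2\epsilon^g\,\eta Et\le r-\epsilon=\epsilon(1-\epsilon)/g.
$$

During this period $\|V_Mz_D\|\le Zr^{g+1}\le eZ\epsilon^g$. For gradient flow, integrate the same bound up to the first time a norm reaches $r$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Balance identity.** The supervised loss of any sample is unchanged by

$$
(W_l,W_{l+1},U_l)\mapsto(e^XW_l,\;W_{l+1}e^{-X},\;U_le^{-X}).
$$

Differentiating at $X=0$ shows that its gradient $G$ satisfies

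$$
G_{W_l}W_l^\top=W_{l+1}^\top G_{W_{l+1}}+U_l^\top G_{U_l},
$$

where $G_{W_{D+1}}=0$. Adding the transpose gives

$$
d\mu_l(\theta)[G]=0. \tag{3}
$$

**Proof of Lemma 2.** A convex function with bounded sublevel sets grows at least linearly, so $\|A\|\le C(1+f(A)-f^*)$. Also $\Delta_0\le M(f(0)-f^*)$. Hence on $\mathcal G$,

$$
\sum_m\|A_m\|^2\le R^2
$$

for some $R=C'M\ge\max\{1,\|A^*\|\}$. We take $B=4R\sqrt D$.

*Inverses.* The layers are square, so $\sigma_{\min}(W_l)^2\ge\sigma_{\min}(W_{l+1})^2-\|\mu_l\|$. Thus $\sigma_{\min}(W_l)^2\ge\epsilon^2(1-\frac1{2D})$. Since $(1-\frac1{2D})^D\ge\frac12$, the bound on $J_m^{-1}$ follows.

*Products starting at the input.* Fix a unit vector $x$. Put $z_l=P_lx$, $p_l=\|z_l\|^2>0$ and $a_l=p_l/p_{l-1}$, with $a_{D+1}=\epsilon^2$. Since $\langle W_l^\top z_l,z_{l-1}\rangle=p_l$, Cauchy–Schwarz gives

$$
\frac{p_l^2}{p_{l-1}}\le\|W_l^\top z_l\|^2=p_{l+1}+\|U_lz_l\|^2+z_l^\top\mu_lz_l.
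$$

Dividing by $p_l$, we obtain

$$
a_l-a_{l+1}\le\frac{\|U_lz_l\|^2}{p_l}+\|\mu_l\|,\qquad\text{where}\quad\sum_l\|U_lz_l\|^2\le R^2. \tag{4}
$$

Let $[i,j]\subseteq[1,D]$ be a maximal interval on which $p_l>R^2D$. Then $a_{j+1}\le1$, either by maximality or because $j=D$. Summing (4) from $l$ to $j$ gives $a_l\le1+2/D$ throughout the interval. Since $p_{i-1}\le R^2D$, we get $p_l\le e^2R^2D$ there. Therefore $\|P_l\|^2\le e^2R^2D$ for every $l$.

*Other products.* Fix $j$ and a unit vector $u$. For $0\le k\le j$, put $u_k=(W_j\cdots W_{k+1})^\top u$ and $r_k=\|u_k\|^2$. Write $b_k=r_{k-1}/r_k$. For $1\le k<j$, the identity $\langle W_{k+1}u_k,u_{k+1}\rangle=r_k$ yields

$$
r_{k-1}=\|W_k^\top u_k\|^2\ge\|W_{k+1}u_k\|^2-\|\mu_k\|r_k\ge\frac{r_k^2}{r_{k+1}}-\|\mu_k\|r_k.
$$

Thus $b_k\ge b_{k+1}-\|\mu_k\|$.

If $r_i>1=r_j$, then $b_k>1$ for some $k>i$. It follows that $b_1,\dots,b_i\ge1-\frac1{2D}$, and hence $r_i\le2r_0\le2\|P_j\|^2$. Every product of consecutive layers therefore has squared norm at most $2e^2R^2D$.

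Finally, $\|V_m\|^2\le\|W_{d_m}\|^2+\|\mu_{d_m}\|\le16R^2D$. ∎

**Proof of Lemma 3.** Set $A_0=V_0=A^*$. For every $m\ge1$,

$$
A_{m-1}=V_{m-1}J_m^{-1}P_{d_m},\qquad \nabla_{V_m}L=\alpha_m\nabla f(A_m)P_{d_m}^\top.
$$

Convexity and Lemma 2 give

$$
\begin{aligned}
f(A_m)-f(A_{m-1})&\le\langle\nabla f(A_m),A_m-A_{m-1}\rangle\\
&=\alpha_m^{-1}\big\langle\nabla_{V_m}L,\;V_m-V_{m-1}J_m^{-1}\big\rangle\\
&\le3\underline\alpha^{-1}\sqrt K\,B\,\epsilon^{-g}\,\|\nabla_{V_m}L\|_F.
\end{aligned}
$$

Summing over $m\le j$ bounds $f(A_j)-f^*$. Summing the resulting bounds over $j$ gives

$$
\Delta\le3\underline\alpha^{-1}\sqrt K\,M^{3/2}B\,\epsilon^{-g}\,\|\nabla L\|.\qquad∎
$$

## Appendix C: Proofs of Theorem 4 and Corollary 7

**Smoothness.** Let $\theta$ lie within distance $\rho=1/(DB)$ of $\mathcal G$. Expand any product of consecutive layers around a nearby point of $\mathcal G$. A term containing $k$ perturbations has norm at most $B^{k+1}\rho^k$, so the product has norm at most $B(1+B\rho)^D\le eB$.

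Each first or second derivative of $A_m$ or $P_l$ is a sum of $O(D^2)$ terms. Each term contains a bounded number of such products and at most one head. By Assumption 1, there is therefore a number $1\le S\le\mathsf P$ that bounds the following on this neighborhood, for every sample:

- the gradient and the Hessian of the supervised loss;
- the sum $\sum_m\|\nabla_\theta h(z_{d_m})\|$.

**One round.** Suppose $\theta_t\in\mathcal G$ and $2ES\eta_0\le\rho$. By induction on the local steps, all local iterates lie within $2ES\eta$ of $\theta_t$. So does their average. Write

$$
\theta_{t+1}=\theta_t-\eta(G_t+b_t).
$$

Here $G_t$ is the $q_i$-weighted sum of all supervised minibatch gradients of the round, each evaluated at $\theta_t$. The remainder $b_t$ contains the local drift and the NE gradients. Then

$$
\mathbb E_tG_t=\Big(\sum_iq_iE_i\Big)\nabla L(\theta_t),\qquad\|G_t\|\le ES,\qquad\|b_t\|\le3E^2S^2\eta_0.
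$$

Each $\mu_l$ is quadratic, and its derivative along $G_t$ vanishes by (3). For the loss, apply Taylor's theorem, Lemma 3 and $\sum_iq_iE_i\ge1$. For a fixed $\mathsf P_1\ge2ESDB$ of the form $\mathsf P$, we obtain

$$
\sum_l\|\mu_l(\theta_{t+1})-\mu_l(\theta_t)\|\le\mathsf P_1\eta\eta_0, \tag{5}
$$

$$
\Delta_{t+1}\le\Delta_t-\eta\,\Delta_t^2/\Gamma^2+\xi_t+\mathsf P_1\eta\eta_0. \tag{6}
$$

Here $\Delta_t=\Delta(\theta_t)$, and $\xi_t=-\eta\langle\nabla L(\theta_t),G_t-\mathbb E_tG_t\rangle$ is a martingale difference with $|\xi_t|\le\mathsf P_1\eta$. Set $\xi_t=0$ from the first exit from $\mathcal G$ onward.

**All rounds.** Take $\Gamma\ge1$ and choose

$$
\tau=\frac{4(\Delta_0+1)\Gamma^2}{\delta^2},\qquad\eta_0=\frac{\epsilon^2\delta^2}{256\,\mathsf P_1^2\,\tau\log(4/\zeta)}.
$$

Any larger $\tau$ also works, so these can be put in the stated form. They satisfy

$$
2ES\eta_0\le\rho,\qquad T\eta\le2\tau,\qquad T\mathsf P_1\eta\eta_0\le\min\Big\{\frac\delta4,\frac{\epsilon^2}{2D}\Big\}.
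$$

By the maximal Azuma–Hoeffding inequality, all partial sums of the $\xi_t$ up to time $T$ have absolute value at most $\delta/8$, except with probability at most

$$
2\exp\Big(-\frac{\delta^2}{128\,T\mathsf P_1^2\eta^2}\Big)\le\zeta.
$$

Work on the event that they do. If $t\le T$ and $\theta_0,\dots,\theta_{t-1}\in\mathcal G$, then (6) gives, for $s\le t$,

$$
\Delta_t\le\Delta_s-\frac{\eta}{\Gamma^2}\sum_{u=s}^{t-1}\Delta_u^2+\frac\delta2. \tag{7}
$$

Together with (5), this shows $\theta_t\in\mathcal G$. The global iterates therefore remain in $\mathcal G$ and the local ones within $\rho$ of it. This bounds all activations by $eB$.

If $\Delta_u>\delta/2$ for every $u<T$, then (7) with $s=0$ gives $\Delta_T<0$, which is impossible. Thus $\Delta_s\le\delta/2$ for some $s<T$, and (7) gives $\Delta_T\le\delta$. ∎

**Proof of Corollary 7.** If $g=O(\log D)$, apply Theorem 4 with $\eta=\eta_0$.

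Otherwise, $\epsilon^g$ is smaller than every inverse polynomial along a subsequence of depths. Consider any run on this subsequence with polynomially bounded length and activations. By Theorem 1, its output logits tend to zero uniformly. Its excess risk thus tends to $f(0)-f^*>\delta$.

The second assertion follows because the least possible $g$ with $M$ heads is $\lceil D/M\rceil$. ∎

## Appendix D: Proof of Theorem 5

By (3), the flow keeps $\mu_l=0$. It also decreases $\Delta$, so it stays in the bounded set $\mathcal G$ and exists for all time.

**(a)** Lemma 3 gives $\dot\Delta\le-\Delta^2/\Gamma^2$. Hence $\Delta(t)\le\Gamma^2/t$, which is the upper bound.

For the lower bound, convexity gives $\ell(u,y)\ge\ell(0,y)-2\|u\|$. At time $T_\delta$, some training input must therefore have output logits of norm at least $c_0=(f(0)-f^*)/4$.

If $eB\epsilon^g<c_0$, apply Theorem 1 with $Z=B$. Otherwise $\epsilon^{1-g}\le\mathsf P$, and it suffices to show $T_\delta\ge1/\mathsf P$. This follows from $A_M(0)=0$ and $\|\dot A_M\|\le\mathsf P$.

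**(b)** We use the following result of Kurdyka [20, Theorem 2]: if a $C^1$ function on a bounded open set is definable in an o-minimal structure, then its gradient trajectories have uniformly bounded length.

It applies to the analytic function $L$ restricted to a ball. By Lemma 2, one ball contains our trajectories for all $\epsilon$. Consequently

$$
t\,\Delta(t)\le\int_0^t\Delta\le\Gamma\int_0^\infty\|\dot\theta\|\le C_L\,\epsilon^{-g}.
$$

**(c)** Rescale time so that $\sigma=1$. After orthogonal changes of basis, $W_l(0)=\epsilon I$ and $A^*$ is diagonal with nonnegative entries. The flow preserves diagonal matrices, and coordinates with zero target do not move.

It thus suffices to treat one singular value $s>0$, with scalar weights $w_l,v_m$. Put

$$
u_m=w_1\cdots w_{d_m},\quad u_0=1,\quad y_m=v_mu_m,\quad L_s=\tfrac12\sum_m\alpha_m(s-y_m)^2.
$$

The flow and the balance identities give

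$$
\dot v_m=\alpha_m(s-y_m)u_m,\qquad w_l^2=\epsilon^2+\sum_{j\ge m}v_j^2\quad(d_{m-1}<l\le d_m). \tag{8}
$$

Each $w_l$ stays positive. Each $v_m$ stays nonnegative, since $\dot v_m>0$ when $v_m=0$. Lemma 2 gives $u_m,v_m\le B$. As $w_l$ is nonincreasing in $l$, we also have $u_m\ge\min\{1,u_j\}$ for $m\le j$.

Set

$$
b=\min\Big\{1,\frac s{2B}\Big\},\qquad\rho=\frac{\underline\alpha s}{8M},\qquad\kappa=\frac{\underline\alpha s}{4}\min\Big\{b,\frac\rho B\Big\}.
$$

All three are at least $1/\mathsf P$. Call a time *slow* if $\max_m|\dot v_m|\le\kappa$, and *fast* otherwise. The scalar flow satisfies $\int\|\dot\theta\|^2\le Ms^2/2$. Fast times therefore have total duration at most $Ms^2/(2\kappa^2)$ and total path length at most $Ms^2/(2\kappa)$.

*Structure at slow times.* At a slow time, $y_m|s-y_m|\le B\kappa/\underline\alpha$. One of the two factors is at least $s/2$, so the other is at most $\rho$. Call head $m$ *on* if $|s-y_m|\le\rho$, and *off* if $y_m\le\rho$.

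If head $j$ is on, then $u_j\ge s/(2B)$, so $u_m\ge b$ for all $m\le j$. An off head $m<j$ would have $\dot v_m\ge\underline\alpha sb/2>\kappa$. Hence the heads that are on form an initial segment $1,\dots,k$, and

$$
\Big|L_s-\frac{s^2}2\sum_{m>k}\alpha_m\Big|\le Ms\rho=\frac{\underline\alpha s^2}8.
$$

These ranges are disjoint for different $k$. Since $L_s$ decreases, $k$ is nondecreasing along slow times.

*Duration of a stage.* Fix $k<M$. Let $I$ be the smallest interval containing the slow times with this value of $k$. Write $v=v_{k+1}$ and

$$
\psi(v)=\int_0^v(\epsilon^2+u^2)^{-g_{k+1}/2}\,du.
$$

At slow times in $I$, head $k+1$ is off and $u_k\ge b$. So (8) gives $\frac d{dt}\psi(v)\ge\underline\alpha sb/2$.

Whenever $\dot v<0$, we have $y_{k+1}>s$. Then $v\ge s/B$, and hence $\psi'(v)\le\epsilon^{1-g}B/s$. By the bound on path length, fast times reduce $\psi(v)$ by at most $\mathsf P\epsilon^{1-g}$ in total.

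Moreover, $\psi(B)\le\frac\pi2\epsilon^{1-g}$ if $g_{k+1}\ge2$, and $\psi(B)\le\log(3B/\epsilon)$ if $g_{k+1}=1$. The slow times in $I$ therefore have measure at most $\mathsf P(\epsilon^{1-g}+\log(1/\epsilon))$.

*Final stage.* Sum over $k<M$ and add the fast times. A slow time with $k=M$ occurs within a bound of the same form. At that time $L_s\le\underline\alpha s^2/8$. From then on $y_m\ge s/2$ and $u_m\ge b$ for all $m$, so

$$
\dot L_s\le-\sum_m\dot v_m^2\le-2\underline\alpha b^2L_s.
$$

A further time $\mathsf P(1+\log(1/\delta))$ brings the sum of the $L_s$ over all singular values below $\delta$. ∎

## Appendix E: Proof of Theorem 6

**Uniqueness of the limit.** The trajectory is bounded and $\Delta\to0$. Every limit point thus has invertible layers and satisfies

$$
A_m=A^*\ \text{ for all }m,\qquad\mu_l=0\ \text{ for all }l. \tag{9}
$$

Let $\theta$ and $\tilde\theta$ be two solutions of (9) with invertible layers. Orthogonal changes of the hidden bases preserve (9) and every $P_l^\top P_l$. By polar decomposition, we may therefore assume $\tilde P_l=e^{X_l}P_l$, with $X_l$ symmetric and $X_0=0$. The path

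$$
W_l(u)=e^{uX_l}W_le^{-uX_{l-1}},\qquad V_m(u)=V_me^{-uX_{d_m}},\qquad 0\le u\le1,
$$

joins $\theta$ to $\tilde\theta$. It has the form $\theta(u)=e^{u\mathcal X}\theta$ with $\mathcal X$ self-adjoint. For $F(u)=\frac12\|\theta(u)\|^2-u\epsilon^2\operatorname{tr}X_D$, we compute

$$
F'(u)=\sum_l\operatorname{tr}\big(X_l\,\mu_l(\theta(u))\big),\qquad F''(u)=2\|\mathcal X\theta(u)\|^2.
$$

Since $F'(0)=F'(1)=0$, the path is constant. Thus (9) determines every $P_l^\top P_l$, and these matrices converge along the flow.

**Scalar reduction.** Let $s^2$ be an eigenvalue of $A^{*\top}A^*$. For $a\in(0,\infty)^M$, put $p_m=\prod_{j\le m}a_j^{g_j}$. The function

$$
\sum_mg_m(a_m-\epsilon^2\log a_m)+\sum_m\frac{s^2}{p_m}
$$

has compact sublevel sets, so it attains its minimum. The first-order conditions there are

$$
a_m-a_{m+1}=\frac{s^2}{p_m}\quad(1\le m\le M),\qquad p_0=1,\qquad a_{M+1}=\epsilon^2. \tag{10}
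$$

Work in an eigenbasis of $A^{*\top}A^*$. Give each layer in gap $m$ the corresponding diagonal entries $\sqrt{a_m}$, and set $V_m=A^*P_{d_m}^{-1}$. This solves (9). Hence the limit of $P_{d_m}^\top P_{d_m}$ has eigenvalue $p_m$ on the eigenspace of $s^2$.

If $M=1$, then (10) reads $a_1^D(a_1-\epsilon^2)=s^2$. Either $a_1\le1$ or $a_1^D\le s^2/(1-\epsilon^2)$, which proves the last assertion of the theorem.

Now let every $g_m=g$. If $s=0$, then $p_m\le1$, in agreement with the claim. Assume $s>0$.

**The bulk.** The $a_m$ decrease, so the $p_m$ are unimodal. Let $p_k=\Lambda^2\ge1$ be their maximum. Summing (10) gives $Ms^2/\Lambda^2\le a_1\le\Lambda^2$, so $\Lambda\to\infty$ as $M\to\infty$. For large $M$ we thus have $k\ge1$ and $a_k\ge1\ge a_{k+1}$.

Put $u_j=\log(p_{k+j}/\Lambda^2)$ and $y_j=\Lambda(a_{k+j}-1)$. Then $u_0=0$, $\;0\le y_0\le s^2/\Lambda$, and

$$
y_{j+1}=y_j-\frac{s^2}{\Lambda}e^{-u_j},\qquad u_{j+1}=u_j+g\log\Big(1+\frac{y_{j+1}}\Lambda\Big).
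$$

This recursion is explicit in both directions. On bounded sets it agrees, up to $O(\Lambda^{-2})$ per step, with Euler's method of step $1/\Lambda$ for

$$
u'=gy,\qquad y'=-s^2e^{-u},\qquad u(0)=y(0)=0.
$$

With $\omega=s\sqrt{g/2}$, the solution is

$$
e^{u(\xi)}=\cos^2\omega\xi,\qquad y(\xi)=-\frac{2\omega}g\tan\omega\xi.
$$

Fix $0<\xi_0<\pi/(2\omega)$. The discrete Grönwall inequality gives, uniformly for $|j|\le\xi_0\Lambda$,

$$
p_{k+j}=\Lambda^2\big(\cos^2(\omega j/\Lambda)+o(1)\big),\qquad a_{k+j}=1+O(1/\Lambda). \tag{11}
$$

For large $M$, this range cannot reach index $0$, where $p=1$, or index $M+1$, where $a=\epsilon^2$.

**The two ends.** Suppose $p_m\le\rho$, and put $N=\lceil1+\sqrt{2\rho}/s\rceil$. Move $N$ steps away from $k$, assuming that the indices stay in $[0,M]$.

- If $m\ge k$, then (10) gives $a_{m+1+i}\le1-is^2/\rho$. Hence $p_{m+N}\le\rho\exp\big(-N(N-1)s^2/(2\rho)\big)\le\rho/2$.
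- If $m\le k$, then (10) gives $a_{m-i}\ge1+is^2/\rho$. Hence $p_{m-N}\le\rho\big/\big(1+N(N-1)s^2/(2\rho)\big)\le\rho/2$.

On the other hand, $p_m\ge1$ for $m\le k$. For $m>k$ we have $s^2/p_m\le a_m\le1$, so $p_m\ge s^2$. Repeated halving therefore shows that, for $\rho\ge1$, the end of the range is reached within $O(\sqrt\rho)$ steps. The implied constant depends only on $s$.

Apply this at both ends of the range in (11), with $\rho=2\Lambda^2\cos^2\omega\xi_0$. Let $M\to\infty$ and then $\xi_0\uparrow\pi/(2\omega)$. Both $k/\Lambda$ and $(M-k)/\Lambda$ tend to $\pi/(2\omega)$. By (11) and monotonicity near the ends,

$$
\sqrt{p_m}=\frac{\omega M}{\pi}\Big(\sin\frac{\pi m}M+o(1)\Big)=\frac{D}{\pi\sqrt{2g}}\Big(s\sin\frac{\pi d_m}D+o(1)\Big),
$$

uniformly in $m$. Expanding $x$ in the eigenbasis of $A^{*\top}A^*$ completes the proof. ∎
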